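# Relational Neural Causal Models by Sampling and Reweighting

Claude

*Autonomous unpublished manuscript*

## Abstract

A neural model can stand in for a relational causal model only if it is *exact*, matching every counterfactual probability, and *reusable*, doing so for every arrangement of objects with the same parameters. Ejaz and Bareinboim (2026) proved that such a model exists, using a theory of canonical discrete models and six lemmas from earlier papers. We give a self-contained proof of about one page. First, we reduce all skeletons to one finite random table per object type. Next, we replace each noise variable by a finite sample of itself, weighted by least-squares residuals, which preserves the distribution of the table exactly. Finally, we write each mechanism as an explicit network with two hidden layers. The proof uses no convex geometry and no induction on dimension.

## 1. Introduction

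A pollster who has interviewed slightly too many retirees does not start again. She adjusts the weights of her respondents until their average age agrees with the census. If the sample is large, the adjustments are small and every weight stays positive. A finite sample, which was only approximately right, is now exactly right about the quantity she chose. We use this device to prove the central theorem on *relational neural causal models* (RNCMs).

That theorem (Ejaz & Bareinboim, 2026, Thm. 5.2) says that RNCMs reproduce all counterfactual distributions of relational structural causal models (RSCMs). The soundness and completeness of their identification algorithm rest on it. A proof must solve two problems.

The first is reuse. One set of networks has to serve every skeleton, although the ground variables and the counterfactual events change with the skeleton.

The second is exactness. The true noise may be continuous, the mechanisms may be arbitrary measurable functions, and the noise variables may feed overlapping sets of attributes. Universal approximation leaves an error, while pooling the noise violates the graph.

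The original proof handles both by adapting the canonical models of Zhang et al. (2022), and then composes two network constructions of Xia et al. (2021). The shortest existing discretization argument that we know, due to Rosset et al. (2018), could replace the canonical models. It rests on a form of Carathéodory's theorem for sets that need not be closed, which takes a separate geometric induction to prove. Here a formula with a one-line verification takes the place of that theorem.

**Contributions.** We prove the theorem under its original assumptions, in three steps.

1. **Response tables.** In Sec. 3, we reduce agreement on all skeletons to agreement of one finite distribution per type.
2. **Sampling and reweighting.** In Sec. 4, we match that distribution using a finite sample of the noise and closed-form weights borrowed from numerical integration.
3. **Explicit networks.** In Sec. 5, we obtain each network from a single formula. Two hidden layers suffice for every graph.

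Sec. A credits the ingredients and compares the proofs. Sec. B contains the complete argument, and Sec. C discusses its scope.

## 2. Preliminaries

**Notation.** Let $H(t)=\mathbf 1[t\ge 0]$. A *step function* on $[0,1]$ is constant on each of finitely many disjoint intervals $[a,b)$ that cover $[0,1]$. The last interval extends past $1$.

**Relational structural causal models.** We use the definitions of Ejaz and Bareinboim (2026). A *schema* lists finitely many entity and relation types $O$ and their attributes $O.A$. A *skeleton* $\rho$ is a finite collection of instances of these types. An RSCM $\mathcal M$ gives each type independent exogenous variables $O.U$, with values in arbitrary measurable spaces. It gives each attribute a measurable mechanism $f_{O.A}$.

A mechanism may read variables of its own instance. It may also read *relational parents*, which are multisets, possibly aggregated, of values from related instances. The ground model $\mathcal M_\rho$ gives every instance an independent copy of its type's noise and applies the shared mechanisms. Ground models are acyclic. Their *counterfactual distributions* are the joint distributions of potential responses $(\mathbf Y_{\mathbf x},\dots,\mathbf Z_{\mathbf w})$.

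The graph $\mathcal G$ of $\mathcal M$ records the endogenous parents, with their relational constraints and aggregators. It joins attributes that share an exogenous parent by a bidirected edge.

**Assumptions.** We keep the three standing assumptions of the original theorem.

- **(I)** $\mathcal M$ is $\rho$-Markovian: a mechanism reads only the noise of its own instance.
- **(II)** Every attribute has a finite domain.
- **(III)** Relational-parent multisets have size at most a fixed $D$.

A mechanism therefore has the form $f_{O.A}(x,\mathbf u_{O.A})$, where the endogenous input $x=(\mathbf{pa}_{O.A},\mathbf{pa}^r_{O.A})$ ranges over a *finite* set $\mathcal X_{O.A}$.

**Neural models.** A $\mathcal G$-RNCM has one independent uniform variable on $[0,1]$ for each maximal bidirected clique of each type. An attribute with no bidirected edge forms a clique by itself. The mechanism for $O.A$ is a feed-forward network that reads $x$ and the uniform variables of the cliques containing $O.A$.

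We use the activation $H$, as do the networks in the original proof, and a linear output layer. Inputs and outputs may have any fixed injective encoding by real vectors, such as counts for multisets. If outputs are coded in bits, applying $H(\,\cdot-1)$ to them changes nothing.

**Example 1 (Overlapping confounders in a traffic scene).** A car has independent uniform noise variables $U_1$ (speed) and $U_2$ (alertness). Let $x\in\{0,1\}$ indicate whether some pedestrian in its path is crossing. The car is fast, its driver is vigilant, and it brakes according to

$$F\gets \mathbf 1[U_1\ge\tfrac12],\qquad V\gets\mathbf 1[U_2\ge\tfrac12],\qquad B\gets x\cdot\mathbf 1[U_2\ge U_1^2/2].$$

The maximal cliques are $\{F,B\}$ and $\{V,B\}$. A step network cannot copy $f_B$, whose decision boundary is a parabola. Nor can it use one noise variable for all three attributes, since $\mathcal G$ has no edge $F\leftrightarrow V$. $\square$

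## 3. Response Tables

Once its noise is drawn, an instance behaves like a lookup table.

**Definition 3.1 (Response table).** The *response table* of type $O$ is the random array

$$T_O=\big(f_{O.A}(x,\mathbf U_{O.A})\big)_{A,\ x\in\mathcal X_{O.A}},$$

where $A$ ranges over the attributes of $O$. It takes finitely many values.

**Example 2 (Response table of a car).** In Ex. 1, the table is $(F,V,B(0),B(1))$, with $B(0)=0$. Given $U_1=u$, the entry $F$ is determined. The pair $(V,B(1))$ equals $(1,1)$, $(0,1)$ or $(0,0)$ with probabilities $\frac12$, $\frac{1-u^2}2$ and $\frac{u^2}2$. $\square$

The skeleton affects only which entries are looked up, which gives the following.

**Lemma 3.2 (Tables determine counterfactuals).** *Let $\mathcal M$ and $\mathcal N$ satisfy (I)–(III) and have the same attributes and endogenous parents. If each $T_O$ has the same distribution in both, then $\mathcal M_\rho$ and $\mathcal N_\rho$ have the same counterfactual distributions for every $\rho$.*

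## 4. Sampling and Reweighting

Only finitely many probabilities now need to be preserved. We can preserve them while making each noise variable a step function of its own uniform variable.

**Lemma 4.1 (Step-function noise).** *Let $W_1,\dots,W_k$ be independent, and let $T(W_1,\dots,W_k)$ be a measurable function with values in a finite set. There are step functions $s_i:[0,1]\to\operatorname{dom}(W_i)$ such that, for independent uniform $\xi_1,\dots,\xi_k$,*

$$T\big(s_1(\xi_1),\dots,s_k(\xi_k)\big)\overset{d}{=}T(W_1,\dots,W_k).$$

To construct $s_1$, draw a large sample $w_1,\dots,w_n$ of $W_1$. Let $z_j$ be the change in the probability vector of $T$ caused by fixing $W_1=w_j$. Regress the constant $1$ on the $z_j$, without an intercept, and use the residuals as weights. Residuals are orthogonal to regressors, so the weighted changes cancel exactly. The changes have population mean zero, so the fitted coefficient is small and the weights are positive.

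**Example 3 (Reweighting four speeds).** By Ex. 2, a replacement for $U_1$ preserves the table's distribution precisely when

$$P(U_1<\tfrac12)=\tfrac12,\qquad \mathbb E[U_1^2;\,U_1<\tfrac12]=\tfrac1{24},\qquad \mathbb E[U_1^2;\,U_1\ge\tfrac12]=\tfrac7{24}.$$

Take the sample $\frac16,\frac13,\frac23,\frac56$. Equal weights give $P(B(1)=0)=\frac{23}{144}$, whereas the true value is $\frac16$. The normalized residuals are $\frac16,\frac13,\frac29,\frac5{18}$, and they satisfy all three equations. With these four speeds, every counterfactual probability in every scene is unchanged. $\square$

## 5. Expressivity of Relational Neural Causal Models

Substituting step functions into a mechanism makes it constant on finitely many boxes, and a network can test membership in a box. This yields the theorem.

**Theorem 5.1 (Expressivity; Ejaz & Bareinboim, 2026, Thm. 5.2).** *Let $\mathcal M$ be an RSCM satisfying (I)–(III), with graph $\mathcal G$. There is a single $\mathcal G$-RNCM $\mathcal N$ such that, on every skeleton $\rho$, all counterfactual distributions of $\mathcal N_\rho$ equal those of $\mathcal M_\rho$.*

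The networks that we construct have two hidden layers, whatever the graph, the domains and the bound $D$.

## 6. Conclusions

We proved the expressivity of RNCMs (Thm. 5.1) from a reduction to tables (Lemma 3.2) and a regression identity (Lemma 4.1). The resulting neural model runs the original mechanisms on finitely many sampled noise values. One linear solve per clique removes the sampling error on all skeletons at once.

## References

Balke, A. and Pearl, J. Counterfactual probabilities: Computational methods, bounds and applications. *UAI*, 1994.

Bayer, C. and Teichmann, J. The proof of Tchakaloff's theorem. *Proc. Amer. Math. Soc.* 134:3035–3040, 2006.

Becsi, P. and Hoban, M. J. Bounding classical and quantum correlations in Bayesian networks with quasiprobabilities. arXiv:2606.23372, 2026.

Bělík, F., Narayan, A., and Turnage, J. Constructive Tchakaloff results and well-conditioned quadrature through randomized least squares. arXiv:2609.09506, 2026.

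Ejaz, A. and Bareinboim, E. Relational structural causal models. *ICML*, 2026. arXiv:2606.14892.

Glaubitz, J. Constructing positive interpolatory cubature formulas. arXiv:2009.11981, 2020.

Migliorati, G. and Nobile, F. Stable high-order randomized cubature formulae in arbitrary dimension. arXiv:1812.07761, 2018.

Neumayer, S., Schäfer, M., and Ullrich, T. Random nodes with positive weights: Richter–Tchakaloff rules and optimal positive quadrature. arXiv:2610.32699, 2026.

Portier, F. and Segers, J. Monte Carlo integration with a growing number of control variates. arXiv:1801.01797, 2018.

Rosset, D., Gisin, N., and Wolfe, E. Universal bound on the cardinality of local hidden variables in networks. *Quantum Inf. Comput.* 18, 2018. arXiv:1709.00707.

Schmüdgen, K. Ten lectures on the moment problem. arXiv:2008.12698, 2020.

Wilson, M. W. Discrete least squares and quadrature formulas. *Math. Comp.* 24:271–282, 1970.

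Xia, K., Lee, K.-Z., Bengio, Y., and Bareinboim, E. The causal-neural connection: Expressiveness, learnability, and inference. *NeurIPS*, 2021.

Xia, K., Pan, Y., and Bareinboim, E. Neural causal models for counterfactual identification and estimation. *ICLR*, 2023.

Zhang, J., Tian, J., and Bareinboim, E. Partial counterfactual identification from observational and experimental data. *ICML*, 2022.

# Appendices

## A. Background and Related Works

**Canonical and neural causal models.** Response tables collect the response functions of Balke and Pearl (1994), which also underlie the canonical models of Zhang et al. (2022). Xia et al. (2021; 2023) proved expressivity in the non-relational setting. Ejaz and Bareinboim (2026, Sec. D.3) derive four relational corollaries from Lemmas A.3–A.6 of Zhang et al. and then apply Lemmas 4 and 5 of Xia et al. (2021). We share their broad plan of making the noise finite before building the networks.

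**Finite latent variables.** We take from Rosset et al. (2018, Prop. 2) the idea of replacing one source at a time while holding the mechanisms fixed. Becsi and Hoban (2026, Prop. 22) follow the same argument. It requires the mean of a bounded random vector to lie in the convex hull of its values, and not just in the closure of that hull.

Rosset et al. prove this fact in their Appendix A by induction on dimension, splitting the values into three sets, shearing and projecting. It is also a case of Richter's theorem, usually proved with separating or supporting hyperplanes (Bayer & Teichmann, 2006; Schmüdgen, 2020, Thm. 8.1). We obtain the required combination directly. This is easy because probabilities are bounded, so one small regression coefficient makes all the weights positive.

**Least-squares quadrature.** The weights themselves are not new. Least-squares quadrature goes back to Wilson (1970), and our weights are those of the least-squares control-variate estimator (see Portier & Segers, 2018). Migliorati and Nobile (2018) prove positivity of such weights for sufficiently many random nodes. Glaubitz (2020) uses their eventual positivity to reprove Tchakaloff's theorem for continuous functions on compact domains, which is the closest precedent for our argument. See Bělík et al. (2026) and Neumayer et al. (2026) for recent work on random nodes.

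The network that tests membership in a box is folklore. Our contribution is the short proof of expressivity that these ingredients allow.

| Task | Original proof | With Rosset et al. substituted | This proof |
|---|---|---|---|
| Handle all skeletons | Canonical partitions, two decompositions, factorization over confounded components | Still needs a reduction | Table lookup |
| Make noise finite | Lemma A.6 of Zhang et al. | Geometric induction on dimension, then Carathéodory | Law of large numbers and Eq. (1) |
| Build networks | Two cited constructions, composed | The same | Eq. (3) |

## B. Proofs

Beyond elementary linear algebra, we use only Fubini's theorem and the weak law of large numbers for bounded variables.

### B.1. Proof for Sec. 3

**Proof of Lemma 3.2.** Fix $\rho$. Each instance $o$ of type $O$ has a table $T_o$, computed from its own noise. These tables are independent, and $T_o$ is distributed as $T_O$. Hence the family $(T_o)_{o\in\rho}$ has the same distribution in both models.

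Under any intervention, evaluate the ground variables in topological order. An intervened variable takes its imposed value. By (I), any other variable $o.A$ takes the value $T_o(A,x)$. Its input $x$ is assembled from earlier values by a rule that depends only on $\rho$ and the endogenous parents. Every tuple of potential responses is thus the same function of $(T_o)_{o\in\rho}$ in both models. $\blacksquare$

### B.2. Proof for Sec. 4

*Proof idea.* Regression makes the error vanish, and the law of large numbers makes the weights positive.

**Proof of Lemma 4.1.** It suffices to replace $W_1$ by some $s_1(\xi_1)$, with $\xi_1$ independent of $W_2,\dots,W_k$, without changing the distribution of $T$. The arguments of $T$ are then still independent, so the same step applies to $W_2,\dots,W_k$ in turn.

Label the values of $T$ by $1,\dots,d$, and define $Z(w)\in\mathbb R^d$ by

$$Z(w)_t=P\big(T(w,W_2,\dots,W_k)=t\big)-P\big(T(W_1,W_2,\dots,W_k)=t\big).$$

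As a difference of probability vectors, $Z(w)$ has Euclidean norm at most $2$. By Fubini's theorem, $Z$ is measurable and $\mathbb E Z(W_1)=0$.

Let $L$ be a linear subspace of least dimension that contains $Z(W_1)$ almost surely, and work inside $L$. The operator $S=\mathbb E[Z(W_1)Z(W_1)^\top]$ is invertible on $L$. Indeed, if $Sv=0$ for a nonzero $v\in L$, then $\mathbb E[(v^\top Z(W_1))^2]=0$, so the smaller space $L\cap v^\perp$ contains $Z(W_1)$ almost surely.

Draw $w_1,\dots,w_n$ independently from the distribution of $W_1$, and put

$$z_j=Z(w_j),\qquad m_n=\frac1n\sum_j z_j,\qquad S_n=\frac1n\sum_j z_jz_j^\top .$$

Almost surely every $z_j$ lies in $L$. By the law of large numbers, $m_n\to0$ and $S_n\to S$ in probability. Since inversion is continuous at $S$, we can fix an $n$ and a sample such that every $z_j$ lies in $L$, the operator $S_n$ is invertible on $L$, and $\beta=S_n^{-1}m_n$ has norm less than $\frac12$. (If $L=\{0\}$, then $\beta=0$.)

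The residuals $r_j=1-z_j^\top\beta$ are positive by the Cauchy–Schwarz inequality, and

$$\sum_j r_jz_j=n\,(m_n-S_n\beta)=0. \tag{1}$$

Cut $[0,1]$ into intervals of lengths $p_j=r_j/\sum_l r_l$, and let $s_1$ equal $w_j$ on the $j$th interval. Replacing $W_1$ by $s_1(\xi_1)$ changes the probability vector of $T$ by $\sum_jp_jz_j$, which is zero by (1). $\blacksquare$

### B.3. Proof for Sec. 5

**Proof of Theorem 5.1.** Fix a type $O$, with maximal bidirected cliques $\mathbf C_1,\dots,\mathbf C_k$. The attributes that read a given $O.U$ are pairwise joined by bidirected edges, so some $\mathbf C_i$ contains them all. Assign $O.U$ to exactly one such clique. Let $W_i$ be the tuple of variables assigned to $\mathbf C_i$, or a constant if there are none. The $W_i$ are independent, and $f_{O.A}$ reads only those $W_i$ with $O.A\in\mathbf C_i$.

Apply Lemma 4.1 to $T_O$, viewed as a function of $W_1,\dots,W_k$. Take $\xi_i$ as the uniform variable of $\mathbf C_i$, and set

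$$\hat f_{O.A}\big(x,(\xi_i)_{i:\,O.A\in\mathbf C_i}\big)=f_{O.A}\big(x,(s_i(\xi_i))_{i:\,O.A\in\mathbf C_i}\big). \tag{2}$$

Doing this for every type defines a model $\mathcal N$, without reference to any skeleton. It has the noise variables and inputs prescribed for a $\mathcal G$-RNCM, and its tables are distributed as those of $\mathcal M$. By Lemma 3.2, the two models have the same counterfactual distributions on every skeleton.

It remains to write (2) as a network in its encoded input $y\in\mathbb R^q$. Enclose the finitely many codes of $x$ in disjoint half-open boxes, and take their products with the intervals of the relevant $s_i$. This covers all inputs by finitely many disjoint boxes $R=\prod_{l=1}^q[a_l^R,b_l^R)$. On the inputs in $R$, the function (2) has a constant encoded value $c_R$. Therefore

$$\hat f_{O.A}(y)=\sum_R c_R\,H\!\left(\sum_{l=1}^q\big[H(y_l-a_l^R)-H(y_l-b_l^R)\big]-q\right), \tag{3}$$

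because each bracket is the indicator of $a_l^R\le y_l<b_l^R$, so the outer $H$ is the indicator of $y\in R$. Eq. (3) is a feed-forward network with two hidden layers. $\blacksquare$

## C. Frequently Asked Questions

**Q1. Does sampling make the result approximate, or true only with high probability?**

**Answer.** No. Randomness serves only to show that one suitable sample exists. Once it is fixed, Eq. (1) is an identity and $\mathcal N$ is a fixed model.

**Q2. Earlier discretizations bound the number of noise values. Is that lost?**

**Answer.** Thm. 5.1 asserts no such bound, and our $n$ depends on $\mathcal M$. The usual Carathéodory pruning recovers one if it is wanted.

The coordinates of each $z_j$ sum to zero, so the vectors $(1,z_j)$ lie in a space of dimension $d$. If $n>d$, they satisfy a nontrivial relation $\sum_j\gamma_j(1,z_j)=0$. Replace $p$ by $p-t\gamma$, increasing $t$ until a weight reaches zero. Discard that point and repeat. Doing this at each replacement leaves at most $d$ intervals per noise variable, where $d$ is the number of possible tables. The network sizes then depend only on $\mathcal G$, the encoded domains and $D$.

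**Q3. Where are the assumptions used?**

**Answer.** Assumption (I) gives each instance its own independent table. Assumptions (II) and (III) make the tables finite. Nothing is required of the noise beyond independence, or of the mechanisms beyond measurability. In particular, (III) is unnecessary for a relational parent that reaches the network through an aggregator with finite range, such as the logical OR in Ex. 1.
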